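\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\bu}{\mathbf u}

\begin{document}
\begin{frontmatter}
\title{A parity criterion for the approximate controllability of semilinear impulsive heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate controllability passes from a linear impulsive system to its semilinear perturbations when the semigroup is compact and the nonlinear term is uniformly bounded. We study how much of this boundedness is needed for the Dirichlet heat equation on a smooth bounded domain. Let $f:\R\to\R$ be globally Lipschitz, and suppose that the derivative of its odd part has a limit at infinity. If the even part of $f$ is bounded, then approximate controllability of the linear equation implies that of the equation with reaction term $f$. This holds in every dimension and for all bounded control and jump operators, including a single scalar control. If the even part tends to $+\infty$ or $-\infty$, however slowly, and the domain has a reflection symmetry, the implication fails for a suitable system with two impulses. The positive result uses the Borsuk--Ulam theorem to construct trajectories that are large outside a set of small measure and end near zero. We also treat a string of length $\pi$ with one scalar control whose profile lies in $H^2\cap H^1_0$, is nonzero almost everywhere and has no vanishing sine coefficient. It is approximately controllable in time $2\pi$ for every globally Lipschitz $f$ with bounded even part.
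\end{abstract}
\end{frontmatter}

\section{Introduction}

Many controlled processes evolve continuously except at a few instants, at which the state is reset or receives a sudden input. They are modeled by impulsive differential equations (IDEs). In infinite dimensions the natural goal is approximate controllability ($\cA$-controllability), that is, density of the set of reachable states. For a linear system this property can often be checked by spectral methods. One would therefore like to know when it survives the addition of a nonlinear term.

We study this question for the system
\begin{equation}\label{sys}
\begin{cases}
\xi'(t)=A\xi(t)+\Omega u(t)+\kappa(t,\xi(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
\xi(t_k^+)-\xi(t_k)=B_k\xi(t_k)+D_kv_k, & k=1,\dots,p,\\
\xi(0)=\xi_0 .
\end{cases}
\end{equation}
Here $H$ and $U$ are real Hilbert spaces, $A$ generates a semigroup $S(t)$ on $H$, and $\Omega,D_k\in L(U,H)$, $B_k\in L(H)$. The times satisfy $0=t_0<t_1<\dots<t_{p+1}=b$, and $p=0$ is allowed. The controls are $u\in L^2(0,b;U)$ and $v_1,\dots,v_p\in U$. The \emph{linear system} is \eqref{sys} with $\kappa=0$.

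The resolvent approach of Bashirov and Mahmudov \cite{BM,M03} was extended to linear IDEs in \cite{M24}. Asadzade and Mahmudov \cite[Theorem 3.2]{AM} then showed that \eqref{sys} inherits $\cA$-controllability from the linear system if $S(t)$ is compact and $\kappa$ is continuous and uniformly bounded. Their theorem asks nothing else of the control operators, but boundedness excludes many reaction terms. Indeed, the heat equation among their examples has a nonlinearity of linear growth, and their vibrating string does not have a compact semigroup.

The results we know for unbounded nonlinearities require more of the actuators. Zhou \cite{Zhou} and Naito \cite{Naito} impose range conditions on the control operator; see also Seidman \cite{Seid}. Fabre, Puel and Zuazua \cite{FPZ} and Fern\'andez-Cara and Zuazua \cite{FZ} let the control be an arbitrary function on an open set. Saturation methods \cite{Ners,BDP} use special families of profiles and polynomial nonlinearities. For a lumped control on a subinterval, Khapalov \cite{Kh} obtained $\cA$-controllability for nonlinearities growing at most like a certain power of $\log|\xi|$.

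The difficulty with general actuators is that linearized equations need not be controllable. For example, the profile $g=\sum_{m\ge1}e^{-m}\sin mx$ controls the heat equation on $(0,\pi)$. Yet the potential $a=-g''/g$ is bounded, and the solutions of $\eta_t=\eta_{xx}+a\eta+g(x)u(t)$ that start at zero never leave the line $\R g$.

We show that, for the heat equation with arbitrary actuators, the odd and even parts
\[
f_o(s)=\tfrac12\big(f(s)-f(-s)\big),\qquad f_e(s)=\tfrac12\big(f(s)+f(-s)\big)
\]
of a reaction term play different roles. Suppose that $f$ is globally Lipschitz and that $f_o'$ has a limit at infinity. If $f_e$ is bounded, then $\cA$-controllability of the linear system always implies that of the semilinear one (Theorems \ref{main} and \ref{dich}). If $|f_e|\to\infty$ and the domain has a reflection symmetry, this implication fails for some control and jump operators (Theorem \ref{neg}). On an interval, for instance, $s/\log(e+|s|)$ preserves $\cA$-controllability for all actuators, while the much smaller function $\log\log(e+s^2)$ does not.

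The positive result follows the philosophy of Coron's return method \cite{Coron}. We construct a trajectory that starts at zero, ends near zero and is very large in between. Near such a trajectory the equation is almost linear. The construction needs no estimate on the cost of linear controls. By oddness, the Borsuk--Ulam theorem gives a trajectory whose final state has a prescribed small norm and no low modes, and dissipation then forces its earlier states to be large.

Section 2 contains the definitions, the hypotheses and a unique continuation estimate. Section 3 proves $\cA$-controllability for odd nonlinearities. Section 4 shows how an unbounded even part can destroy it and states the resulting criterion. Section 5 treats lumped controls for the heat equation and the string.

\section{Theoretical background}

Except in the discussion of the string, $\cO\subset\R^d$ is a bounded connected open set with smooth boundary, and
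\[
H=L^2(\cO),\qquad A=\Delta+V,\qquad D(A)=H^2(\cO)\cap H^1_0(\cO),\qquad V\in L^\infty(\cO;\R).
\]
Let $(e_m)$ be an orthonormal basis with $-Ae_m=\lambda_me_m$ and $\lambda_m\uparrow\infty$. Let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$.

For $s<t$ put
\[
\Phi(t,s)=S(t-t_j)(I+B_j)S(t_j-t_{j-1})\cdots(I+B_i)S(t_i-s),
\]
where $t_i,\dots,t_j$ are the impulse times in $(s,t)$. If there are none, put $\Phi(t,s)=S(t-s)$. For a control $\bu=(u,v_1,\dots,v_p)\in\cU=L^2(0,b;U)\times U^p$ and for $y\in L^2(0,b;H)$, define
\begin{align*}
(\cG y)(t)&=\int_0^t\Phi(t,s)y(s)\,ds, & \cG_by&=(\cG y)(b),\\
(\cM\bu)(t)&=(\cG\Omega u)(t)+\sum_{0<t_k<t}\Phi(t,t_k)D_kv_k, & \cL\bu&=(\cM\bu)(b).
\end{align*}
The norms $\|\Phi(t,s)(I-P_N)\|$ are uniformly bounded and tend to zero as $N\to\infty$ for $s<t$. Hence $\cG:L^2(0,b;H)\to L^2(0,b;H)$ and $\cG_b:L^2(0,b;H)\to H$ are norm limits of Hilbert--Schmidt operators, and so they are compact.

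A mild solution of \eqref{sys} is a piecewise continuous function satisfying
\[
\xi=\Phi(\cdot,0)\xi_0+\cM\bu+\cG\kappa(\cdot,\xi(\cdot)).
\]
The reachable set $\mathcal R(b,\xi_0)$ consists of the values $\xi(b)$ of all mild solutions, as $\bu$ ranges over $\cU$.

\begin{definition}
System \eqref{sys} is $\cA$-controllable on $[0,b]$ if $\overline{\mathcal R(b,\xi_0)}=H$ for every $\xi_0\in H$.
\end{definition}

In Section 3 the nonlinearity has the form
\[
\kappa(t,\xi)(x)=f(t,x,\xi(x))+\kappa_0(t,\xi)(x),
\]
and we abbreviate the first term to $f(\xi)$. The hypotheses are as follows.

\medskip\noindent
$(A_0)$ The linear system is $\cA$-controllable, that is, $\cL$ has dense range. Equivalently, $\alpha(\alpha I+\cL\cL^*)^{-1}\to0$ strongly as $\alpha\to0^+$.

\medskip\noindent
$(A_1)$ The function $f(t,x,s)$ is measurable in $(t,x)$, and it is odd and $L$-Lipschitz in $s$.

\medskip\noindent
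$(A_2)$ $\displaystyle\sup_{t,x}\ \sup_{|z|\le1}|f(t,x,s+z)-f(t,x,s)|\to0$ as $|s|\to\infty$.

\medskip\noindent
$(A_3)$ The map $\kappa_0:[0,b]\times H\to H$ is continuous and $\|\kappa_0(t,\xi)\|\le N_1$.

\medskip
Hypothesis $(A_2)$ holds if $\partial_sf\to0$ as $|s|\to\infty$, uniformly in $(t,x)$. No rate is required. Together with $(A_1)$, it gives for each $\varepsilon>0$ a constant $C_\varepsilon$ such that
\begin{equation}\label{sub}
|f(t,x,s)|\le\varepsilon|s|+C_\varepsilon .
\end{equation}

We shall need to know that a solution with large norm is large at most points. Consider solutions $w\in C([0,\ell];H)$, with $\ell\le b$, of
\begin{equation}\label{pot}
w_t=\Delta w+a(t,x)w,\qquad w|_{\partial\cO}=0,\qquad |a|\le L_0 .
\end{equation}
We use the following known inequality.

\begin{theorem}[\cite{PWZ,Ph}]\label{interp}
For each nonempty open set $\omega\subset\cO$ there are $C>0$ and $\theta\in(0,1)$, depending only on $\cO,\omega,L_0,b$, such that every solution of \eqref{pot} satisfies
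\[
\|w(\tau)\|\le e^{C(1+1/\tau)}\|w(\tau)\|_{L^2(\omega)}^{\theta}\|w(0)\|^{1-\theta},\qquad 0<\tau\le\ell .
\]
\end{theorem}

The next two lemmas are close to the observability estimates from measurable sets obtained recently by Zhu \cite{Zhu} in one dimension and by Wang and Zhang \cite{WZ}, whose proof also averages over Gaussian centers. We give a direct proof of the form we need. Its first step is Poon's frequency computation \cite{Poon}, with the boundary term as in \cite{PW}.

\begin{lemma}\label{log}
Let $K\subset\cO$ be compact. There is $C=C(\cO,K,L_0,b)$ with the following property. If $M\ge1$, $1/M\le\ell\le b$, and $w$ solves \eqref{pot} with $1\le\|w(t)\|\le e^M$ on $[0,\ell]$, then
\[
\int_{1/M}^{\ell}\int_K\log^+\frac1{|w|}\,dx\,dt\le C\ell M .
\]
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Put
\[
\rho=\operatorname{dist}(\operatorname{supp}\chi,\partial\cO),\qquad Q=[1/M,\ell]\times\operatorname{supp}\chi .
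\]
For $1/(2M)\le\tau\le\ell$ and $x\in\operatorname{supp}\chi$ we have
\begin{equation}\label{apriori}
\|w(\tau)\|_{L^2(B(x,\rho/2))}\ge e^{-CM},\qquad \|\partial_\nu w(\tau)\|_{L^2(\partial\cO)}\le e^{CM}.
\end{equation}
The first bound follows from Theorem \ref{interp}, applied to finitely many balls of radius $\rho/4$ that cover $\operatorname{supp}\chi$. The second follows from the trace theorem and the smoothing estimate $\|w(\tau)\|_{H^{7/4}}\le C\tau^{-7/8}e^M$.

Let $G=(4\pi s)^{-d/2}e^{-|x-y|^2/(4s)}$. For $(t,x)\in Q$ and $0<s\le1/(2M)$, define
\[
m=\int_\cO G\,w(t-s,y)^2dy,\qquad q=\int_\cO G\,|\nabla w(t-s,y)|^2dy,\qquad \phi=\log m,\qquad \cN=\frac{2sq}{m}.
\]
We usually display only the variable $s$. By \eqref{apriori},
\begin{equation}\label{mbound}
e^{-CM-\rho^2/(16s)}\le(4\pi s)^{d/2}m\le e^{2M}.
\end{equation}

\textbf{Step 1. The frequency $\cN$ is almost increasing.}
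Let $(\cdot,\cdot)$ be the scalar product of $L^2(\cO,G\,dy)$, with functions evaluated at time $t-s$. Put
\[
Z=G^{-1}\operatorname{div}_y(G\nabla w)=\Delta w-\frac{y-x}{2s}\cdot\nabla w .
\]
Away from time zero, $w$ belongs to $H^1_tL^2_y\cap L^2_tH^2_y$. We have $\partial_sG=\Delta_yG$ and
\[
\partial_s[w(t-s,y)]=-(Z+aw)-\frac{y-x}{2s}\cdot\nabla w .
\]
Integration by parts therefore gives, for almost every $s$,
\begin{gather*}
q=-(Z,w),\qquad \partial_sm=2q-2(aw,w)=-2(Z+aw,w),\\
\partial_s(sq)=2s(Z,Z+aw)+\frac12\int_{\partial\cO}G\,(y-x)\cdot\nu\,|\partial_\nu w|^2 .
\end{gather*}
The Cauchy--Schwarz inequality for $Z+aw/2$ and $w$ yields
\[
(Z,Z+aw)\,m-(Z,w)(Z+aw,w)\ge-\tfrac14L_0^2m^2 .
\]
On $\partial\cO$ we have $|x-y|\ge\rho$. Using \eqref{apriori} and \eqref{mbound}, we obtain
\[
\partial_s\cN\ge-L_0^2s-Ce^{CM-3\rho^2/(16s)}.
\]
Choose $s_0=c_0/M$ with a sufficiently small constant $c_0\in(0,1/2]$, and put $s_1=s_0/256$. Then, for $0<s\le s_0$,
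\begin{equation}\label{mono}
\cN\ge0,\qquad \partial_s\cN\ge-C,\qquad |s\,\partial_s\phi-\cN|\le2L_0s .
\end{equation}
By \eqref{mbound}, $|\phi|\le CM$ on $[s_1,s_0]$. Integrating the last inequality in \eqref{mono} against $ds/s$ over $[s_0/2,s_0]$, and then using the second one, shows that $\cN\le CM$ on $(0,s_0/2]$. Hence
\begin{equation}\label{phib}
-CM\big(1+\log(s_0/s)\big)\le\phi(s)\le CM,\qquad 0<s\le s_0 .
\end{equation}

\textbf{Step 2. A bound for $\nabla_x\phi$.}
Let $\beta(s)=\phi(16s)-\phi(s)$. By \eqref{mono} we have $\beta(s)\ge-Cs$ and, for a suitable constant $C_1$,
\[
E(s):=\beta(16s)-\beta(s)+C_1s\ge0,\qquad 0<s\le s_1 .
\]
For $0<\epsilon<s_1$ the integral of $E$ telescopes:
\begin{equation}\label{tel}
\int_\epsilon^{s_1}E\,\frac{ds}s\le\int_{s_1}^{16s_1}\beta\,\frac{ds}s-\int_\epsilon^{16\epsilon}\beta\,\frac{ds}s+C\le CM .
\end{equation}
Differentiating the Gaussian in $x$ gives $|\nabla\phi|\le C/s$. The function $\phi+|x|^2/(4s)$ is the logarithm of a Laplace transform of a positive measure, so it is convex in $x$. Thus $\Delta\phi\ge-d/(2s)$. Since $E\ge0$, it follows that
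\[
\iint_Q\chi^2\nabla\phi\cdot\nabla E=-\iint_QE\big(\chi^2\Delta\phi+2\chi\nabla\chi\cdot\nabla\phi\big)\le\frac Cs\iint_QE .
\]
Put $J(s)=\iint_Q\chi^2|\nabla\phi(s)|^2$. From the identity
\[
\nabla\phi(s)=\nabla E(s)+2\nabla\phi(16s)-\nabla\phi(256s)
\]
and Young's inequality we get
\[
J(s)\le\frac Cs\iint_QE(s)+8J(16s)+2J(256s).
\]
Integrating and using \eqref{tel}, we find
\[
\int_\epsilon^{s_1}J\,ds\le C\ell M+\Big(\frac12+\frac1{128}\Big)\int_\epsilon^{s_0}J\,ds .
\]
Since $J(s)\le C\ell/s^2$, the integral of $J$ over $[s_1,s_0]$ is at most $C\ell M$. Therefore $\int_\epsilon^{s_1}J\,ds\le C\ell M$, uniformly in $\epsilon$.

\textbf{Step 3. Conclusion.}
The identity $(\partial_s+\partial_t)m=\Delta_xm$ gives
\[
\partial_s\phi=\Delta\phi+|\nabla\phi|^2-\partial_t\phi .
\]
Multiply by $\chi^2$ and integrate over $[\epsilon,s_1]\times Q$. The last term is controlled by \eqref{phib} at the two time endpoints. Since $\ell M\ge1$,
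\[
\iint_Q\chi^2\big(\phi(s_1)-\phi(\epsilon)\big)\le\int_\epsilon^{s_1}\Big[2J(s)+C\ell+CM\big(1+\log(s_0/s)\big)\Big]ds\le C\ell M .
\]
Together with \eqref{phib}, this gives $\iint_Q\chi^2\log^+(1/m(\epsilon))\le C\ell M$. As $\epsilon\to0$, we have $m(\epsilon)\to w^2$ in $L^1(Q)$. Fatou's lemma along a subsequence finishes the proof.
\end{proof}

\begin{lemma}\label{large}
Let $w_n$ solve \eqref{pot} on a fixed interval $[0,\ell]$, with potentials $|a_n|\le L_0$. If $\|w_n(\ell)\|\to\infty$, then $|w_n|\to\infty$ in measure on $(0,\ell)\times\cO$.
\end{lemma}

\begin{proof}
After multiplying by $e^{-L_0t}$ and doubling $L_0$, we may assume that $\|w_n(t)\|$ is strictly decreasing in $t$. Fix a compact set $K\subset\cO$, a number $R\ge1$ and an integer $j_0\ge1$ with $j_0^3\ge2\log R$. For large $n$, the intervals
\[
I_j=\{t:\ j^3\le\log\|w_n(t)\|\le(j+1)^3\},\qquad j\ge j_0,
\]
cover $[0,\ell]$ and have disjoint interiors. If $|I_j|\ge1/(7j^2)$, apply Lemma \ref{log} to $e^{-j^3}w_n$ on $I_j$, with $M=7j^2$. Where $|w_n|\le R$, the integrand is at least $j^3/2$. Hence
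\[
\big|\{|w_n|\le R\}\cap(I_j\times K)\big|\le\frac{|\cO|}{7j^2}+\frac{C|I_j|}{j}.
\]
This bound is trivially true for shorter intervals as well. The sum over $j\ge j_0$ is at most $C/j_0$. Let $n\to\infty$, then let $j_0\to\infty$, and finally exhaust $\cO$ by compact sets.
\end{proof}

\section{$\cA$-controllability of IDEs with odd nonlinearities}

Write $\cU=\cU_0\oplus\dots\oplus\cU_p$. Here $\cU_j$ consists of the controls for which $u$ vanishes outside $(t_j,t_{j+1})$ and $v_i=0$ for $i\ne j$. Under $(A_0)$, at least one of the spaces $\cL\cU_j$ is infinite-dimensional. Throughout this section, $k$ denotes the least such index.

Let $w^{\bu}$ be the mild solution of \eqref{sys} with $\xi_0=0$ and $\kappa_0=0$. By $(A_1)$, it exists and is unique, and the map $\bu\mapsto w^\bu$ is odd and Lipschitz for the supremum norm in time.

\begin{lemma}\label{return}
Assume $(A_0)$--$(A_2)$. There are controls $\bu_n\in\cU_k$ whose trajectories $w_n=w^{\bu_n}$ satisfy
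\[
w_n=0\ \text{ on }[0,t_k],\qquad \|w_n(b)\|\to0,\qquad |w_n|\to\infty\ \text{ in measure on }(t_k,b)\times\cO .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $2\delta<\min_j(t_{j+1}-t_j)$. Let $\cU_k^\delta$ consist of the controls in $\cU_k$ for which $u$ vanishes outside $(t_k,t_k+\delta)$.

\textbf{Step 1. The space $\cL\cU_k^\delta$ is infinite-dimensional.}
If $\varphi\perp\cL\cU_k^\delta$, then $\Omega^*\Phi(b,s)^*\varphi=0$ on $(t_k,t_k+\delta)$. On $(t_k,t_{k+1})$ this function has the form $\Omega^*S(t_{k+1}-s)\psi$ with a fixed $\psi\in H$. It is analytic in $s$, so it vanishes on the whole interval. Thus $\varphi\perp\cL\cU_k$, and the two spaces have the same closure.

\textbf{Step 2. A small final state without low modes.}
For $N\ge1$, choose a subspace $F\subset\cU_k^\delta$ of dimension $N+1$ on which $\cL$ is injective. By \eqref{sub} and the bound $\sup_t\|w^\bu(t)\|\le C\|\bu\|$,
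\[
\|w^\bu(b)-\cL\bu\|=\|\cG_bf(w^\bu)\|=o(\|\bu\|)\qquad\text{as }\|\bu\|\to\infty .
\]
Consequently
\[
W=\{\bu\in F:\ \|w^\bu(b)\|<\delta\}
\]
is a bounded, open, symmetric neighborhood of zero in $F$. The Borsuk--Ulam theorem \cite{Deim} states that an odd continuous map from the boundary of such a set into a space of smaller dimension has a zero. Apply it to $\bu\mapsto P_Nw^\bu(b)$. We obtain a trajectory $w=w_{\delta,N}$ with
\[
\|w(b)\|=\delta,\qquad P_Nw(b)=0 .
\]

\textbf{Step 3. The earlier states are large.}
All controls vanish after time $t_k+\delta$, and $|f(w)|\le L|w|$. Gronwall's inequality gives
\begin{equation}\label{gron}
\|w(t')\|\le C\|w(t)\|,\qquad t_k+\delta\le t\le t'\le b,
\end{equation}
with $C$ independent of $N$. There is no impulse in $[b-\delta,b]$. For large $N$, the variation of constants formula on this interval yields
\[
\delta=\|(I-P_N)w(b)\|\le\Big(e^{-\lambda_{N+1}\delta}+\frac{CL}{\lambda_{N+1}}\Big)\|w(b-\delta)\| .
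\]
By \eqref{gron}, it follows that $\|w_{\delta,N}(t)\|\to\infty$ as $N\to\infty$, for every $t\in[t_k+\delta,b-\delta]$.

On each interval $[t_j+\delta,t_{j+1}-\delta]$ with $j\ge k$, the function $w$ solves \eqref{pot} with $a=V+f(w)/w$, where the quotient is set to zero if $w=0$. These potentials are bounded by $\|V\|_\infty+L$. By Lemma \ref{large}, we can choose $N=N(\delta)$ so that $|w_{\delta,N}|\ge1/\delta$ on $(t_k,b)\times\cO$ outside a set of measure at most $C\delta$. Letting $\delta\to0$ along a sequence proves the lemma.
\end{proof}

\begin{theorem}\label{main}
Let $A=\Delta+V$ be as in Section 2, and let $\Omega,B_j,D_j$ be arbitrary bounded operators. Under $(A_0)$--$(A_3)$, system \eqref{sys} is $\cA$-controllable on $[0,b]$.
\end{theorem}

\begin{proof}
Fix $\xi_0,h\in H$ and $\varepsilon>0$. We seek a solution of the form $w_n+\zeta$, with $w_n$ from Lemma \ref{return}. Since $w_n$ vanishes up to time $t_k$, the controls used before that time must be bounded independently of the regularization parameter.

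\textbf{Step 1. An approximate inverse of $\cL$.}
Put $\cU_-=\bigoplus_{j<k}\cU_j$ and $\cU_+=\bigoplus_{j\ge k}\cU_j$. Let $\cL_+$ be the restriction of $\cL$ to $\cU_+$. Put $\Gamma=\cL_+\cL_+^*$ and $X=\overline{\cL\cU_+}$, and let $\Pi$ be the orthogonal projection onto $X^\perp$.

The space $\Pi\cL\cU_-$ is dense in $X^\perp$ by $(A_0)$, and it is finite-dimensional by the choice of $k$. So it equals $X^\perp$, and there is a bounded operator $R_0:H\to\cU_-$ with $\Pi\cL R_0=\Pi$. For $\alpha>0$ define
\[
R_\alpha=R_0+\cL_+^*(\alpha I+\Gamma)^{-1}(I-\cL R_0).
\]
The range of $I-\cL R_0$ lies in $X=(\ker\Gamma)^\perp$. By the spectral theorem,
\begin{equation}\label{res}
I-\cL R_\alpha=\alpha(\alpha I+\Gamma)^{-1}(I-\cL R_0)\to0\quad\text{strongly as }\alpha\to0^+ .
\end{equation}
These operators are uniformly bounded, so the convergence is uniform on compact sets.

\textbf{Step 2. The fixed-point map.}
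For $y\in L^2(0,b;H)$ put
\begin{align*}
z_y&=h-\Phi(b,0)\xi_0-\cG_by,\\
\zeta_y&=\Phi(\cdot,0)\xi_0+\cM R_\alpha z_y+\cG y,\\
F_{\alpha,n}(y)&=f(w_n+\zeta_y)-f(w_n)+\kappa_0(\cdot,w_n+\zeta_y).
\end{align*}
The maps $y\mapsto z_y\in H$ and $y\mapsto\zeta_y\in L^2(0,b;H)$ are affine and compact. By $(A_1)$, $(A_3)$ and dominated convergence, $F_{\alpha,n}$ is a continuous compact map of $L^2(0,b;H)$ into itself. Let $\mathcal B_r$ be the closed ball of radius $r$ about zero in this space. We choose $r$, $\alpha$ and $n$, in this order.

On $[0,t_k]$ we have $w_n=0$ and $\cM R_\alpha z_y=\cM R_0z_y$. Hence
\[
\|\zeta_y\|_{L^2(0,t_k;H)}\le C(1+r),\qquad y\in\mathcal B_r,
\]
with $C$ independent of $r$ and $\alpha$. By \eqref{sub}, we can fix $r>3N_1\sqrt b$ such that
\begin{equation}\label{early}
\|f(\zeta_y)\|_{L^2(0,t_k;H)}\le r/3\qquad\text{for all }y\in\mathcal B_r\text{ and }\alpha>0 .
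\end{equation}

The set $\{z_y:y\in\mathcal B_r\}$ is relatively compact and does not depend on $\alpha$. By \eqref{res}, we can fix $\alpha$ such that
\begin{equation}\label{err}
\|(I-\cL R_\alpha)z_y\|\le\varepsilon\qquad\text{for all }y\in\mathcal B_r .
\end{equation}

For a fixed $\zeta\in L^2(0,b;H)$, Lemma \ref{return} and $(A_2)$ show that $f(w_n+\zeta)-f(w_n)\to0$ in measure on $(t_k,b)\times\cO$. This difference is dominated by $L|\zeta|$, so it tends to zero in $L^2(t_k,b;H)$. It is also $L$-Lipschitz in $\zeta$. The convergence is therefore uniform on the relatively compact set $\{\zeta_y:y\in\mathcal B_r\}$, which does not depend on $n$. Fix $n$ such that
\begin{equation}\label{late}
\|w_n(b)\|\le\varepsilon,\qquad \|f(w_n+\zeta_y)-f(w_n)\|_{L^2(t_k,b;H)}\le r/3\quad\text{for all }y\in\mathcal B_r .
\end{equation}

\textbf{Step 3. Conclusion.}
By \eqref{early}, \eqref{late} and $(A_3)$, the map $F_{\alpha,n}$ sends $\mathcal B_r$ into itself. Schauder's theorem gives a fixed point $y$. For $\xi=w_n+\zeta_y$ we then have $f(w_n)+y=\kappa(\cdot,\xi)$. Thus $\xi$ is a mild solution of \eqref{sys} with control $\bu_n+R_\alpha z_y$. By \eqref{err} and \eqref{late},
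\[
\|\xi(b)-h\|=\|w_n(b)-(I-\cL R_\alpha)z_y\|\le2\varepsilon .\qedhere
\]
\end{proof}

For $f=0$, Theorem \ref{main} is \cite[Theorem 3.2]{AM} for the heat semigroup. If $\kappa_0$ is locally Lipschitz in the state, the mild solution for each control is unique.

\section{Loss of $\cA$-controllability under an unbounded even part}

In this section $A=\Delta$ and $\kappa(t,\xi)=f\circ\xi$, where $f:\R\to\R$ is globally Lipschitz with constant $L$. Hypotheses $(A_1)$--$(A_3)$ are not assumed.

\begin{theorem}\label{neg}
Suppose that $\cO$ is invariant under a reflection and that $|f_e(s)|\to\infty$ as $s\to\infty$. Let $p=2$, let $0<t_1<t_2<b$ be arbitrary, and take $U=H$ and $\Omega=0$. There are bounded operators $B_1,B_2,D_1,D_2$ such that the linear system is $\cA$-controllable, while every reachable set of the semilinear system meets each ball of $H$ in a relatively compact set. In particular, these reachable sets are nowhere dense.
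\end{theorem}

\begin{proof}
Replacing $\xi$ by $-\xi$ if necessary, we may assume that $f_e\to+\infty$. Write $H=H_+\oplus H_-$ for the decomposition into functions that are symmetric and antisymmetric under the reflection. We take $e_1>0$, so that $e_1\in H_+$.

Let $(g_m)$ be an orthonormal basis of $H_-$, and put $e_*=\sum_m2^{-m}e_m\in H^1_0(\cO)$. Take $B_1=-I$ and $D_2=0$, and let $D_1$ be the orthogonal projection onto $H_-$. Define $B_2$ by
\[
(I+B_2)\xi=\langle\xi,e_1\rangle e_*+\sum_{m\ge1}\epsilon_m\langle\xi,g_m\rangle e_m ,
\]
where the positive numbers $\epsilon_m\downarrow0$ will be chosen in Step 3.

The reachable set of the linear system is $S(b-t_2)(I+B_2)S(t_2-t_1)H_-$. It is dense, because $S(t_2-t_1)H_-$ is dense in $H_-$ and $(I+B_2)H_-$ contains every $e_m$.

\textbf{Step 1. A large antisymmetric part forces a large first mode.}
On $(t_1,t_2]$ write $\xi=\xi_++\xi_-$. Then $\xi_+(t_1^+)=0$ and
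\[
(\partial_t-\Delta)\xi_\pm=\tfrac12\big[f(\xi_++\xi_-)\pm f(\xi_+-\xi_-)\big].
\]
Since $f$ is Lipschitz, there are functions $|a_\pm|\le L$ such that
\[
(\partial_t-\Delta)\xi_-=a_-\xi_-,\qquad (\partial_t-\Delta)\xi_+=a_+\xi_++f_e(\xi_-).
\]
Let $\psi$ solve $-\psi_t=\Delta\psi+a_+\psi$ with Dirichlet conditions and $\psi(t_2)=e_1$. By the comparison principle, $C^{-1}e_1\le\psi\le Ce_1$, with $C$ independent of the control. Hence
\[
\beta:=\langle\xi(t_2),e_1\rangle=\int_{t_1}^{t_2}\!\!\int_\cO\psi f_e(\xi_-)\ge C^{-1}\int_{t_1}^{t_2}\!\!\int_\cO e_1\big(f_e(\xi_-)-\min f_e\big)-C' .
\]
Thus $\beta\ge-C'$. By Lemma \ref{large}, we also have $\beta\to\infty$ along every sequence of trajectories with $\|\xi_-(t_2)\|\to\infty$. For each $r$ there is therefore a finite number $\varrho(r)$ such that
\begin{equation}\label{rho}
\beta\le r\quad\Longrightarrow\quad\|\xi_-(t_2)\|\le\varrho(r).
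\end{equation}
This number does not depend on $(\epsilon_m)$.

\textbf{Step 2. A lower bound for the final flow.}
Let $\Psi:\xi(t_2^+)\mapsto\xi(b)$. This map is Lipschitz. For $y\in H_0^1\setminus\{0\}$, the difference $z$ of the solutions starting from $y$ and from $0$ solves \eqref{pot} with $|a|\le L$. As in \cite{BT}, consider $\Lambda=\|\nabla z\|^2/\|z\|^2$ and $\hat z=z/\|z\|$. As long as $z\neq0$,
\[
\Lambda'=-2\|(\Delta+\Lambda)\hat z\|^2-2\langle(\Delta+\Lambda)\hat z,a\hat z\rangle\le\tfrac12L^2,\qquad(\log\|z\|)'\ge-\Lambda-L .
\]
It follows that $z$ never vanishes and that
\[
\|\Psi(y)-\Psi(0)\|\ge C^{-1}\|y\|\exp\big(-b\|\nabla y\|^2/\|y\|^2\big).
\]
The quotient in the exponent is bounded on the finite-dimensional space $P_mH+\R e_*$, and $e_*\notin P_mH$. So there are constants $c_m>0$, independent of $(\epsilon_m)$, such that
\begin{equation}\label{low}
\|\Psi(y+\beta e_*)-\Psi(0)\|\ge c_m|\beta|\qquad\text{for all }y\in P_mH,\ \beta\in\R .
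\end{equation}

\textbf{Step 3. Choice of the jump.}
Choose $r_m\uparrow\infty$ with $c_mr_m\ge m$. Then choose positive $\epsilon_m\downarrow0$ with $\epsilon_m\varrho(r_m)\le1$.

Consider a trajectory with $r_m\le\beta\le r_{m+1}$. By \eqref{rho}, the distance from $\xi(t_2^+)$ to $P_mH+\beta e_*$ is at most $\epsilon_{m+1}\varrho(r_{m+1})\le1$. Now \eqref{low} and the Lipschitz continuity of $\Psi$ give $\|\xi(b)\|\ge m-C$, with $C$ independent of $m$.

A bound on $\|\xi(b)\|$ thus implies a bound on $|\beta|$, and then on $\|\xi_-(t_2)\|$ by \eqref{rho}. The operator $I+B_2$ is compact, so the corresponding states
\[
\xi(t_2^+)=(I+B_2)\big(\xi_-(t_2)+\beta e_1\big)
\]
form a relatively compact set. The same is true of their images under $\Psi$.
\end{proof}

\begin{definition}
The function $f$ \emph{passes the linear test} on $\cO$ if, for $A=\Delta$ and every choice of $b,p,t_j,U,\Omega,B_j,D_j$, the $\cA$-controllability of the linear system implies that of \eqref{sys} with $\kappa(t,\xi)=f\circ\xi$.
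\end{definition}

\begin{theorem}\label{dich}
Let $f:\R\to\R$ be globally Lipschitz, and suppose that $f_o'(s)$ has an essential limit as $s\to\infty$.
\begin{enumerate}
\item[(i)] If $f_e$ is bounded, then $f$ passes the linear test on every smooth bounded domain.
\item[(ii)] Suppose in addition that $\cO$ is invariant under a reflection and that $f_e$ is monotone for large $s$. Then $f$ passes the linear test on $\cO$ if and only if $f_e$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be the limit of $f_o'$. The substitution
\begin{equation}\label{gauge}
(\xi,u,v_j)\mapsto(e^{ct}\xi,\ e^{ct}u,\ e^{ct_j}v_j)
\end{equation}
shows that $(A_0)$ holds for $\Delta$ if and only if it holds for $\Delta+c$. The function $f_o(s)-cs$ satisfies $(A_1)$ and $(A_2)$. If $f_e$ is bounded, then $\kappa_0(t,\xi)=f_e\circ\xi$ satisfies $(A_3)$. Theorem \ref{main} with $V=c$ proves (i).

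If $f_e$ is unbounded and eventually monotone, then $|f_e|\to\infty$, and Theorem \ref{neg} applies. This proves (ii).
\end{proof}

\section{Applications}

In the examples and the theorem below, $g=\sum_{m\ge1}\gamma_m\sin mx\in L^2(0,\pi)$ is a fixed profile, and the control $u(t)$ is scalar.

\begin{example}\label{lumped}
Consider
\begin{equation}\label{heat}
\eta_t=\eta_{xx}+g(x)u(t)+f(\eta),\qquad\eta(t,0)=\eta(t,\pi)=0,
\end{equation}
with or without impulses. Suppose that $\gamma_m\ne0$ for all $m$. If $\sum_m\varphi_m\sin mx$ is orthogonal to the range of $\cL$, then $\sum_m\gamma_m\varphi_me^{-m^2t}=0$ on $(0,b-t_p)$. Uniqueness for Dirichlet series gives $\varphi_m=0$ for all $m$, so $(A_0)$ holds.

By Theorem \ref{dich}(i), equation \eqref{heat} is $\cA$-controllable in every time for
\[
f(s)=c_1s+c_2\frac{s}{\log(e+|s|)}+c_3\frac{s}{(1+s^2)^{\vartheta}}+f_0(s).
\]
Here $c_i\in\R$ and $\vartheta>0$ are arbitrary, and $f_0$ is any bounded Lipschitz function. One may take $g=\mathbf 1_{(l_1,l_2)}$ with $(l_2\pm l_1)/\pi$ irrational, which is the type of actuator studied in \cite{Kh}. For odd terms satisfying $(A_1)$ and $(A_2)$, the logarithmic growth restriction of that paper is thus replaced by arbitrary sublinear growth. Oddness is not required in \cite{Kh}, so neither result contains the other.
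\end{example}

We next consider the string with a scalar control, which appears in \cite[Theorem 5.1]{AM}:
\begin{equation}\label{wave}
\eta_{tt}=\eta_{xx}+g(x)u(t)+f(\eta),\qquad\eta(t,0)=\eta(t,\pi)=0 .
\end{equation}
Its state is $(\eta,\eta_t)\in\mathcal H=H_0^1\times L^2$, and impulses as in \eqref{sys} are allowed. There is no dissipation, so Lemma \ref{return} is unavailable. When the profile is regular and nonzero almost everywhere, a rapidly oscillating control can take its place. Such a signal is known as a dither \cite{ZS}. We spread its amplitude over many scales, which removes the need for a limiting slope.

\begin{theorem}\label{string}
Let $b-t_p\ge2\pi$. Suppose that $g\in H^2\cap H_0^1$, that $g\ne0$ almost everywhere, and that $\gamma_m\ne0$ for all $m$. If $f$ is globally Lipschitz and $f_e$ is bounded, then \eqref{wave} is $\cA$-controllable in $\mathcal H$ on $[0,b]$.
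\end{theorem}

\begin{proof}
It suffices to steer an arbitrary initial state on an interval $[0,T]$, with $T\ge2\pi$, that contains no impulses.

\textbf{Step 1. Averaging over scales.}
Let $\mu_j$ be the probability measure with density $1/(2j|s|)$ on $e^j\le|s|\le e^{2j}$. Fix $y\ne0$. The image of $\mu_j$ under $s\mapsto z+ys$ differs from $\mu_j$ by $o(1)$ in total variation, locally uniformly in $z$. Indeed, the dilation changes it by $O(|\log|y||/j)$, and the translation by $O(|z|e^{-j}/|y|)$.

Along a subsequence, $\int f_o'\,d\mu_j\to c$ and $\int f_e\,d\mu_j\to c'$. Since $\mu_j$ is symmetric,
\[
\int f(z+ys)\,d\mu_j(s)=\int_0^z\!\!\int f_o'(z'+ys)\,d\mu_j(s)\,dz'+\int f_e(z+ys)\,d\mu_j(s)\longrightarrow cz+c' .
\]
Choose a smooth $1$-periodic function $\sigma_j$ of mean zero that lies within $1/j$, in $L^1(0,1)$, of a function with distribution $\mu_j$. Then
\begin{equation}\label{avg}
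F_j(y,z):=\int_0^1f(z+y\sigma_j(\tau))\,d\tau\to cz+c'\quad(y\ne0),\qquad|F_j(y,z)|\le C(1+|y|+|z|).
\end{equation}

\textbf{Step 2. The averaged equation is $\cA$-controllable.}
Consider
\begin{equation}\label{aff}
\zeta_{tt}=\zeta_{xx}+c\zeta+c'+g(x)u(t).
\end{equation}
The initial state and the constant $c'$ only translate the reachable set, so we may set both to zero. The free evolution is a group, so it is enough to use controls on an interval of length $2\pi$, which we shift to $[-\pi,\pi]$.

Put $\omega_m^2=m^2-c$. After the final state is transported to time zero by the free group, its $m$th sine coordinate is
\[
\gamma_m\int_{-\pi}^\pi u(t)\Big(-\frac{\sin\omega_mt}{\omega_m},\ \cos\omega_mt\Big)dt ,
\]
where the quotient is read as $t$ if $\omega_m=0$. The function
\[
\Theta_n(\omega)=\frac{\sin\big(\pi\sqrt{\omega^2+c}\big)}{\sqrt{\omega^2+c}\,\big(\omega^2+c-n^2\big)}
\]
is even and entire of exponential type $\pi$. On the real axis it is real and $O(|\omega|^{-3})$. By the Paley--Wiener theorem,
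\[
\Theta_n(\omega)=\int_{-\pi}^\pi u_n(t)\cos\omega t\,dt
\]
for a real even function $u_n\in H_0^1(-\pi,\pi)$. Moreover, $\Theta_n(\omega_m)\ne0$ exactly when $m=n$. The controls $u_n'$ and $u_n$ therefore excite only the $n$th mode, and they produce nonzero multiples of $(1,0)$ and $(0,1)$ in it. The reachable set of \eqref{aff} is dense.

\textbf{Step 3. Adding the oscillation.}
Let $\zeta$ solve \eqref{aff} with the prescribed initial state and a control $u_0$ that brings it within $\varepsilon$ of the target. Take $\chi_n\in C_c^\infty(0,T)$ with $0\le\chi_n\le1$ and $\chi_n\to1$ pointwise. Put $\rho_n(t)=\chi_n(t)\sigma_j(nt)$.

Use the control $u=u_0+\rho_n''$ in \eqref{wave}, and write $\eta=\zeta+\rho_ng+z$. Then $z$ has zero initial data and
\begin{gather*}
z_{tt}-z_{xx}=f(\zeta+\rho_ng+z)-f(\zeta+\rho_ng)+r_n,\\
r_n=\rho_ng''+f(\zeta+\rho_ng)-c\zeta-c' .
\end{gather*}
Let $\mathcal Dr\in C([0,T];\mathcal H)$ be the state of the linear wave equation with source $r$ and zero initial data. Gronwall's inequality gives
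\[
\sup_t\|(z,z_t)\|_{\mathcal H}\le C\sup_t\|\mathcal Dr_n\|_{\mathcal H},
\]
with $C$ independent of $j$ and $n$.

Fix $j$ and let $n\to\infty$. By periodic averaging, $r_n$ converges weakly in $L^2((0,T)\times(0,\pi))$ to
\[
r^j=F_j(g,\zeta)-c\zeta-c' .
\]
The values $r_n(t)$ lie in a fixed compact subset of $L^2(0,\pi)$. Hence the functions $\mathcal Dr_n$ are equicontinuous and take values in a compact subset of $\mathcal H$. By the Ascoli--Arzel\`a theorem, they converge uniformly to $\mathcal Dr^j$.

Since $g\ne0$ almost everywhere, \eqref{avg} and dominated convergence give $r^j\to0$ in $L^2$. Choosing first $j$ and then $n$ makes $(z,z_t)(T)$ smaller than $\varepsilon$. As $\rho_n$ vanishes near $T$, the final state of $\eta$ is within $2\varepsilon$ of the target.
\end{proof}

\begin{remark}\label{full}
The same argument removes the limiting slope from Theorem \ref{dich}(i) for those systems in which $\Omega u_*=g$ for some $u_*\in U$ and some $g\in D(A)$ that is nonzero almost everywhere in $\cO$. Step 2 is replaced by $(A_0)$ and \eqref{gauge}. In Step 3 one adds the control $\rho_n'u_*$, chooses $\chi_n$ to vanish near every $t_j$, and replaces $g''$ by $Ag$. Gronwall's inequality gives $\|z(b)\|\le\|\cG_br_n\|+C\|\cG r_n\|_{L^2(0,b;H)}$. One concludes as before, using the compactness of $\cG_b$ and $\cG$.
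\end{remark}

\begin{example}
The hypothesis on the even part cannot be dropped from Example \ref{lumped} or Theorem \ref{string}, even in the absence of impulses. Take $f(s)=2|s|$, $\gamma_m=e^{-m}$ for $m\ne2$, and $\gamma_2=-4\gamma_1$. The profile $g$ is analytic and satisfies all the conditions of Theorem \ref{string}.

The function $\varphi=\sin x+\frac14\sin2x$ is orthogonal to $g$ and satisfies $|\varphi''|\le2\varphi$. For every control, a solution of \eqref{heat} therefore obeys
\[
\frac d{dt}\int_0^\pi\eta\varphi\,dx=\int_0^\pi\big(\eta\varphi''+2|\eta|\varphi\big)dx\ge0 .
\]
For \eqref{wave}, the same computation shows that $\int_0^\pi\eta_t\varphi\,dx$ is nondecreasing. Neither equation is $\cA$-controllable in any time.
\end{example}

\section{Conclusion}

Consider the heat equation with a globally Lipschitz reaction term whose odd part has a limiting slope. To inherit $\cA$-controllability from the linear system, for arbitrary distributed controls, impulse controls and jumps, it is enough that the even part be bounded. On domains with a reflection symmetry, and for even parts that are eventually monotone, this condition is also necessary. The results are qualitative and give no bound on the size of the controls.

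Three questions are not settled here.

\textbf{Oscillating slopes.} We do not know whether every odd globally Lipschitz function passes the linear test. Remark \ref{full} covers only systems that have an actuator in $D(A)$ which is nonzero almost everywhere.

\textbf{Slowly growing even parts.} Theorem \ref{neg} uses a symmetric domain and two impulses. We do not know whether a sublinear even term can destroy $\cA$-controllability of the heat equation with a scalar control and no impulses.

\textbf{Localized actuators for the string.} Theorem \ref{string} does not cover rough profiles, or profiles that vanish on a set of positive measure.

\begin{thebibliography}{99}
\bibitem{AM} Asadzade, J. A., \& Mahmudov, N. I. (2024). Approximate controllability of semilinear impulsive evolution equations. arXiv:2411.02766.

\bibitem{BT} Bardos, C., \& Tartar, L. (1973). Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. Archive for Rational Mechanics and Analysis, 50, 10--25.

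\bibitem{BM} Bashirov, A. E., \& Mahmudov, N. I. (1999). On concepts of controllability for deterministic and stochastic systems. SIAM Journal on Control and Optimization, 37, 1808--1821.

\bibitem{BDP} Buffe, R., Duca, A., \& Parada, H. (2026). Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs. arXiv:2610.29914.

\bibitem{Coron} Coron, J.-M. (2007). Control and Nonlinearity. American Mathematical Society.

\bibitem{Deim} Deimling, K. (1985). Nonlinear Functional Analysis. Springer.

\bibitem{FPZ} Fabre, C., Puel, J.-P., \& Zuazua, E. (1995). Approximate controllability of the semilinear heat equation. Proceedings of the Royal Society of Edinburgh A, 125, 31--61.

\bibitem{FZ} Fern\'andez-Cara, E., \& Zuazua, E. (2000). Null and approximate controllability for weakly blowing up semilinear heat equations. Annales de l'Institut Henri Poincar\'e C, 17, 583--616.

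\bibitem{Kh} Khapalov, A. (1999). Approximate controllability and its well-posedness for the semilinear reaction-diffusion equation with internal lumped controls. ESAIM: Control, Optimisation and Calculus of Variations, 4, 83--98.

\bibitem{M03} Mahmudov, N. I. (2003). Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces. SIAM Journal on Control and Optimization, 42, 1604--1622.

\bibitem{M24} Mahmudov, N. I. (2024). A study on approximate controllability of linear impulsive equations in Hilbert spaces. Quaestiones Mathematicae.

\bibitem{Naito} Naito, K. (1987). Controllability of semilinear control systems dominated by the linear part. SIAM Journal on Control and Optimization, 25, 715--722.

\bibitem{Ners} Nersesyan, V. (2019). Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension. arXiv:1901.04890.

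\bibitem{Ph} Phung, K. D. (2018). Carleman commutator approach in logarithmic convexity for parabolic equations. Mathematical Control and Related Fields, 8, 899--933.

\bibitem{PW} Phung, K. D., \& Wang, G. (2010). Quantitative unique continuation for the semilinear heat equation in a convex domain. Journal of Functional Analysis, 259, 1230--1247.

\bibitem{PWZ} Phung, K. D., Wang, L., \& Zhang, C. (2014). Bang-bang property for time optimal control of semilinear heat equation. Annales de l'Institut Henri Poincar\'e C, 31, 477--499.

\bibitem{Poon} Poon, C.-C. (1996). Unique continuation for parabolic equations. Communications in Partial Differential Equations, 21, 521--539.

\bibitem{Seid} Seidman, T. I. (1987). Invariance of the reachable set under nonlinear perturbations. SIAM Journal on Control and Optimization, 25, 1173--1191.

\bibitem{WZ} Wang, M., \& Zhang, C. (2026). Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811.

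\bibitem{ZS} Zames, G., \& Shneydor, N. A. (1976). Dither in nonlinear systems. IEEE Transactions on Automatic Control, 21, 660--667.

\bibitem{Zhou} Zhou, H. X. (1983). Approximate controllability for a class of semilinear abstract equations. SIAM Journal on Control and Optimization, 21, 551--565.

\bibitem{Zhu} Zhu, X. (2026). Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704.
\end{thebibliography}
\end{document}
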